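# Convergence to Pure Equilibria in Potential Games under General Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in almost all finite potential games, learning converges to a pure-strategy Nash equilibrium under every rule in a broad axiomatic class. The class contains the replicator, Smith, and Brown–von Neumann–Nash rules and their hybrids, and different players may use different rules. Convergence holds from almost every initial condition in continuous time, and with probability 1 when players sample actions and track empirical frequencies. The dynamics need not have a linearization at any mixed equilibrium. We also show that the standard conditions of Nash stationarity and positive correlation do not suffice, even for smooth rules. The main tool is a volume inequality valid for both the differential equation and the sampled process.

## I. Introduction

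In a potential game [1], a single function describes the incentives of all players, and this function increases along most learning dynamics. Convergence to the set of Nash equilibria (NE) is therefore usually easy to prove. It is harder to say which NE is reached. In a generic potential game the pure NE are local maximizers of the potential and the mixed NE are saddle points, and applications call for the former.

Swenson and Poor [2] proved that smooth fictitious play converges to a neighborhood of a pure NE in almost all $N\times2$ potential games. They presented this as one instance of a widely held but unproved belief that reasonable dynamics select pure NE in potential games. They hypothesized that regularity of the game would give the same conclusion for other algorithms. This paper addresses that general question.

Most existing results linearize at a mixed NE. Linear instability is then combined with the center-stable manifold theorem, as for the replicator dynamics [3], [4], or with a nonconvergence theorem for stochastic approximation [5], [6], as for smooth fictitious play [2], [7]. The theorems in [5], [6] that treat saddle points require a differentiable drift. (See [8] for a recent Lyapunov–Perron approach with weaker smoothness assumptions.) Best-response dynamics were handled separately by Swenson, Murray, and Kar [9].

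Two of the standard families of dynamics [10] have kinks exactly at mixed NE. These are the excess payoff dynamics, including those of Brown–von Neumann–Nash (BNN) [11], and the pairwise comparison dynamics, including those of Smith [12]. To our knowledge, generic convergence to pure NE was not known for either family.

Our main result (Theorem 15) concerns a class of *admissible* rules that contains these examples, imitative rules, and their sums. There is one explicit set of potential games, containing almost all of them, in which every assignment of admissible rules to players leads to a pure NE. The numbers of players and actions are arbitrary. The result holds both for the differential equation and for a sampled process with the same update of empirical frequencies as smooth fictitious play.

Admissibility is a quantitative condition, and some such condition is needed. Theorem 16 gives smooth rules that satisfy Nash stationarity and positive correlation, the usual formalization of "reasonable" [10], and yet converge to a mixed NE from an open set of initial conditions in an open set of potential games.

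The proof of Theorem 15 compares two rates. A player's payoff vector does not depend on her own strategy, so the dynamics can contract volume only as fast as the individual rules do when payoffs are frozen. On the other hand, the potential forces all paths converging to a mixed NE into sets that shrink faster than this.

Volume arguments for regularized and replicator dynamics go back to Akin and coauthors [13], [14], and restrictions that uncoupledness places on a Jacobian are central to [15]. The idea of playing volume against the rate of potential increase comes from [9], which is the closest earlier work. We add a volume inequality for general rules, a lattice counterpart for sampled play, and the estimates needed at equilibria on the boundary.

Our class does not include rules that are discontinuous, that carry additional memory, or whose rest points are perturbed away from the NE. In particular, our results complement those of [2] and [9] and do not contain them.

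Section II fixes notation, Section III defines the rules, and Section IV describes the generic set of games. Section V proves the volume inequality, and Section VI proves convergence to some NE. Section VII excludes mixed NE and gives the main result. Section VIII contains the counterexample, and Section IX concludes.

## II. Notation

There are $N$ players. Player $i$ has a finite action set $A_i$ with $K_i\ge2$ elements, a utility function $u_i$, and a simplex of mixed strategies $\Delta_i\subset\mathbb R^{A_i}$ with vertices $e_a$. Let $\Delta=\prod_i\Delta_i$ and $\kappa=\dim\Delta=\sum_i(K_i-1)$. Volume means Lebesgue measure on the affine hull of $\Delta$.

The payoff vector of player $i$ is $\pi_i(x)=(u_i(a,x_{-i}))_{a\in A_i}$. It does not depend on $x_i$. The game is a *potential game* if there is a function $u$ on action profiles whose change under any unilateral deviation equals the change in the deviator's utility. The multilinear extension $U$ of $u$ then satisfies
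$$DU(x)\zeta=\sum_i\pi_i(x)\cdot\zeta_i$$
for every $\zeta$ tangent to $\Delta$. We call an NE *mixed* if it is not pure.

When discussing one player we drop the index $i$. Given her strategy $x$ and payoff vector $\pi$, the *excess payoff* of action $a$ is $\hat\pi_a=\pi_a-x\cdot\pi$. We call $x$ a *best response* to $\pi$ if $\operatorname{supp}x\subset\arg\max\pi$. We write $[s]_+=\max(s,0)$, and $c,C,\delta$ denote positive constants that may change from line to line.

## III. Learning Rules

### A. Admissible Rules

A *rule* for a player is a locally Lipschitz map $F(x,\pi)\in\mathbb R^A$ such that $\sum_aF_a=0$, and $F_a\ge0$ whenever $x_a=0$. It follows that $F_a\ge-Cx_a$ for bounded $\pi$.

**Definition 1.** A rule $G$ is *responsive* if it satisfies the following conditions.

- **(R1)** $G$ is differentiable in $x$, and $D_xG$ is locally Lipschitz in $(x,\pi)$.
- **(R2)** For every bounded set of payoff vectors there is a $c>0$ such that $\pi\cdot G(x,\pi)\ge c\sum_ax_a\hat\pi_a^2$.
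- **(R3)** If $\pi_a<\pi_b$ for all $b\in\operatorname{supp}x$, then $G_a(x,\pi)=0$.
- **(R4)** Let $r_a(x,\pi)=-\big(D_xG(x,\pi)(e_a-x)\big)_a$. If $x$ is a best response to $\pi$ and $\pi_b<\pi_a<\max\pi$, then $r_b(x,\pi)>r_a(x,\pi)$.

Condition (R2) says that the player improves at least as fast as a slowed-down replicator. Condition (R3) says that she does not take up an action that is worse than everything she uses. Condition (R4) says that near a best response she abandons worse actions faster. Differentiability in $\pi$ is not assumed, nor is it assumed that $G_a$ increases with $\pi_a$.

**Definition 2.** An *excess payoff rule* has the form
$$E_a(x,\pi)=\tau(\hat\pi_a)-x_aS,\qquad S=\sum_b\tau(\hat\pi_b),$$
where $\tau$ is zero on $(-\infty,0]$, positive on $(0,\infty)$, and $C^2$ on $[0,\infty)$, with $\beta:=\tau'(0+)>0$. A rule is *admissible* if it is a responsive rule, an excess payoff rule, or the sum of one of each.

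Admissible rules are closed under sums and positive multiples.

**Example 3.** The BNN rule is the excess payoff rule with $\tau(s)=[s]_+$. Next let $\phi$ be locally Lipschitz, nondecreasing, and zero on $(-\infty,0]$, with $\liminf_{s\downarrow0}\phi(s)/s>0$. The following rules are responsive. In each case we give $r_a$ for a suboptimal action at a best response.

1. *Pairwise comparison:* $G_a=\sum_bx_b\phi(\pi_a-\pi_b)-x_a\sum_b\phi(\pi_b-\pi_a)$. Here $\pi\cdot G\ge c\sum_bx_b(\max\pi-\pi_b)^2$ and $r_a=\sum_b\phi(\pi_b-\pi_a)$. The choice $\phi(s)=[s]_+$ is Smith's rule.
2. *Imitation:* $G_a=x_a\sum_bx_b[\phi(\pi_a-\pi_b)-\phi(\pi_b-\pi_a)]$, with $\phi$ strictly increasing on $[0,\infty)$. Here $\pi\cdot G\ge c\sum_{a,b}x_ax_b(\pi_a-\pi_b)^2$ and $r_a=\phi(\max\pi-\pi_a)$. The choice $\phi(s)=[s]_+$ is the replicator rule.
3. *Logit choice weighted by the current strategy:* $G_a=x_ae^{\pi_a/\lambda}/\sum_bx_be^{\pi_b/\lambda}-x_a$, for any $\lambda>0$. The same lower bound holds as for imitation, and $r_a=1-e^{(\pi_a-\max\pi)/\lambda}$.

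**Remark 4.** With two actions, (R3) follows from (R2), and (R4) is vacuous. Thus in $N\times2$ games every rule satisfying (R1) and (R2) is admissible.

### B. Continuous-Time and Sampled Play

Give each player an admissible rule $F_i$, and put $f_i(x)=F_i(x_i,\pi_i(x))$. *Continuous-time play* is the differential equation
$$\dot{\mathbf x}=f(\mathbf x),\qquad t\ge t_0:=0.\tag{1}$$
Both $\Delta$ and its relative interior are forward invariant.

For *sampled play*, assume that $\sigma_i(x):=x_i+f_i(x)$ lies in $\Delta_i$ for all $x\in\Delta$. This can always be arranged by multiplying $F_i$ by a small constant. Start at an integer time $n_0$ from any state with $n_0x_{ia}(n_0)\ge1$ for all $i,a$, so that each action has initial weight at least one. In round $n+1$ the players independently draw actions $a_i(n+1)$ from $\sigma_i(x(n))$, and
$$x_i(n+1)=x_i(n)+\frac{1}{n+1}\big(e_{a_i(n+1)}-x_i(n)\big).\tag{2}$$
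Let $\mathcal F_n$ denote the history up to round $n$.

To treat the two processes together, in the sampled case we put $\mathbf x(t)=x(\lfloor e^t\rfloor)$ for $t\ge t_0:=\log n_0$. The *measure* of a set of paths is the volume of its set of initial conditions for (1), and its probability for (2). Paths of (1) are taken to start in the interior of $\Delta$.

## IV. Strongly Regular Potential Games

Call $x^*$ a *restricted equilibrium* if each $\pi_i(x^*)$ is constant on $B_i:=\operatorname{supp}x_i^*$. Let $T_i$ be the space of vectors supported on $B_i$ with sum zero, and let $P_i$ be the orthogonal projection onto $T_i$. Put $T=\prod_iT_i$ and $P=(P_i)_i$.

The *restricted Hessian* $H:T\to T$ is the derivative of $x\mapsto(P_i\pi_i(x))_i$ at $x^*$ along $T$. It is the Hessian of $U$ on the face containing $x^*$, so it is symmetric.

**Definition 5.** A potential game is *strongly regular* if, at every restricted equilibrium,

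(i) $H$ is invertible, and

(ii) for each $i$, the numbers $\hat\pi_{ia}(x^*)$, $a\notin B_i$, are nonzero and distinct.

This depends only on the potential, and it slightly strengthens the regularity used in [2]. The next result is a variant of the genericity theorem of [16].

**Proposition 6.** *The potentials that are not strongly regular lie in a closed set of measure zero. Moreover, for every $u$, the potential $u(a)+\sum_i\psi_i(a_i)$ is strongly regular for almost every $\psi\in\prod_i\mathbb R^{A_i}$. A strongly regular game has finitely many restricted equilibria.*

*Proof.* Fix $u$ and the supports $B_i$. The restricted equilibria of the perturbed game with these supports are the solutions of $P_i\pi_i(x)=-P_i\psi_i$, $i=1,\dots,N$, in the relative interior of the corresponding face. By Sard's theorem, for almost every $\psi$ all solutions satisfy (i), and so there are countably many.

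The coordinates $\psi_i(a)$ with $a\notin B_i$ do not affect these solutions, and they shift the numbers in (ii) independently. Hence (ii) also holds for almost every $\psi$.

By Fubini's theorem the exceptional set of potentials has measure zero. It is semialgebraic, so its closure also has measure zero. Finally, under (i) the restricted equilibria with given supports form a discrete semialgebraic set, which is finite. ∎

## V. A Volume Inequality

The results of this section hold in every finite game. Define the *own divergence* of a responsive rule and of an excess payoff rule, respectively, by
$$g(x,\pi)=-\sum_ar_a(x,\pi),\qquad g(x,\pi)=-(K-1)S-\sum_{a:\hat\pi_a>0}\hat\pi_a\tau'(\hat\pi_a).$$
For a sum of the two, add these expressions. In every case $g$ is locally Lipschitz.

**Lemma 7.** *Let $F$ be admissible and $0<h\le1$. Suppose all the points $x^a=x-h(e_a-x)$ lie in the simplex. Then, uniformly for bounded $\pi$,*
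$$\sum_aF_a(x^a,\pi)\le-hg(x,\pi)+Ch^2 .\tag{3}$$

*Proof.* For a responsive rule this is Taylor's formula together with $\sum_aG_a=0$.

For an excess payoff rule, the excess payoff of $b$ at $x^a$ is $\hat\pi_b+h\hat\pi_a$. The left side of (3) therefore equals
$$\sum_a\tau((1+h)\hat\pi_a)-\sum_{a,b}x_a\tau(\hat\pi_b+h\hat\pi_a)+h\sum_{a,b}(1-x_a)\tau(\hat\pi_b+h\hat\pi_a).$$
The first term is $S+h\sum_{\hat\pi_a>0}\hat\pi_a\tau'(\hat\pi_a)+O(h^2)$, and the last is $h(K-1)S+O(h^2)$. On a bounded interval $\tau(s)+Cs^2$ is convex, and $\sum_ax_a\hat\pi_a=0$. By Jensen's inequality the middle sum is at least $S-Ch^2$. ∎

Write $g_i(x)$ for the own divergence of $F_i$ at $(x_i,\pi_i(x))$, and put
$$g(x)=\sum_ig_i(x),\qquad J(t)=\exp\int_{t_0}^tg(\mathbf x(s))\,ds.$$

**Proposition 8.** *For continuous-time play and every compact $X\subset\Delta$,*
$$\int_\Delta J(t)\,\mathbf 1_{\{\mathbf x(t)\in X\}}\,d\mathbf x(0)\le\operatorname{vol}(X).\tag{4}$$
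*For sampled play there is a $C$ such that, for all $n\ge n_0$ and $x\in\Delta$,*
$$\mathbb E\big[J(\log n)\,\mathbf 1_{\{x(n)=x\}}\big]\le Cn^{-\kappa}.\tag{5}$$

*Proof.* A linear map $R$ on the tangent space of a simplex has trace $\sum_a(R(e_a-x))_a$. Since $\pi_i$ does not depend on $x_i$, letting $h\to0$ in (3) gives $\operatorname{div}f\ge g$ at every interior point where $f$ is differentiable.

Mollify $f$ at scale $h$. On compact subsets of the interior, the mollified field has divergence at least $g-Ch$, and its flow converges uniformly on $[0,t]$ to that of $f$. Apply Liouville's formula to the mollified flow, with an open neighborhood of $X$ as the target. Letting $h\to0$, shrinking the neighborhood, and exhausting the interior gives (4).

For (5), let $x'$ be a possible state at time $n+1$. Its possible predecessors are among the points $x^a$, indexed by action profiles $a$, where
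$$x_i^a=x_i'-\tfrac1n(e_{a_i}-x_i').$$
These lie in $\Delta$ because every coordinate of $(n+1)x'$ is at least one. Write $\sigma_{ia_i}(x^a)=\sigma_{ia_i}(x')+\delta_i(a)$, so that $\delta_i(a)=O(1/n)$. The sum of the transition probabilities into $x'$ is at most
$$\sum_a\prod_i\sigma_{ia_i}(x^a)=1+\sum_i\sum_{a_{-i}}\Big(\prod_{j\ne i}\sigma_{ja_j}(x')\Big)\sum_{a_i}\delta_i(a)+O(n^{-2}).$$

For fixed $a_{-i}$, the vector $\pi_i(x^a)$ does not depend on $a_i$, and it equals $\pi_i(x')+O(1/n)$. Lemma 7 with $h=1/n$ gives
$$\sum_{a_i}\delta_i(a)\le-\frac{K_i-1+g_i(x')}{n}+O(n^{-2}).$$
So the transition probabilities into $x'$ sum to at most $1-(\kappa+g(x'))/n+O(n^{-2})$.

A transition into $x'$ multiplies $J$ by $(1+1/n)^{g(x^a)}=1+g(x')/n+O(n^{-2})$. If $\mu_n$ denotes the maximum over $x$ of the left side of (5), it follows that
$$\mu_{n+1}\le\big(1-\kappa/n+O(n^{-2})\big)\mu_n.$$
This proves (5). ∎

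## VI. Convergence to an Equilibrium

In this section and the next, the game is a strongly regular potential game. For a smooth function $\varphi$ write $L\varphi(x)=D\varphi(x)f(x)$. Estimates along a path are asserted for large $t$, and their constants may depend on the path.

We use the following case of the Robbins–Siegmund theorem [17]. If $Z_n$ and $\epsilon_n$ are nonnegative and adapted, and $\mathbb E[Z_{n+1}\mid\mathcal F_n]\le(1+\epsilon_n)Z_n$, then $Z_n$ has a finite limit almost surely on $\{\sum_n\epsilon_n<\infty\}$. When $Z_n>0$ we may take the smallest valid $\epsilon_n\ge0$, so it is enough to bound it for large $n$ along the paths of interest.

**Lemma 9.** *For almost every path there is a Lipschitz curve $z$ in the affine hull of $\Delta$ such that $z=\mathbf x+O(e^{-t/3})$ and $\dot z=f(\mathbf x)+O(e^{-t/3})$. Consequently, for $\varphi$ smooth near the limit set of the path,*
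$$\tfrac{d}{dt}\varphi(z)=L\varphi(\mathbf x)+O(e^{-t/3}).\tag{6}$$

*Proof.* For (1) take $z=\mathbf x$. For (2), write
$$x(n+1)-x(n)=\frac{f(x(n))+\xi_{n+1}}{n+1},$$
where the $\xi_n$ are bounded martingale differences. Azuma's inequality and the Borel–Cantelli lemma give $\sum_{k>n}\xi_k/k=O(n^{-1/3})$ almost surely. Put $z(\log n)=x(n)+\sum_{k>n}\xi_k/k$ and interpolate linearly. The slope on $[\log n,\log(n+1)]$ is $f(x(n))+O(1/n)$. ∎

**Lemma 10.** *Let $Y$ be a nonzero linear form in $x_i$ with nonnegative coefficients. Suppose $LY\ge\alpha Y$ near a point $x^*$, and let $-1<\alpha'<\alpha$. Then $Y(\mathbf x(t))\ge ce^{\alpha't}$ on almost every path converging to $x^*$.*

*Proof.* For (1) this follows by integration, since the path is interior.

For (2), the sequence $Y_n=nY(x(n))$ is positive and nondecreasing, with bounded increments. While $x(n)$ is near $x^*$, its increment has conditional mean at least $(1+\alpha)Y_n/n$. By the conditional Borel–Cantelli lemma, $Y_n\to\infty$ on almost every path converging to $x^*$. On such a path, eventually
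$$\mathbb E\Big[\frac1{Y_{n+1}}\,\Big|\,\mathcal F_n\Big]\le\frac1{Y_n}\Big(1-\frac{1+\alpha}{n}\cdot\frac{Y_n}{Y_n+C}\Big).$$
Hence $Z_n=n^{1+\alpha'}/Y_n$ eventually satisfies $\mathbb E[Z_{n+1}\mid\mathcal F_n]\le Z_n$, and so it is bounded. ∎

**Lemma 11.** *Let $G$ be a responsive rule.*

*(a) If $x$ is a best response to $\pi$, then $G(x,\pi)=0$.*

*(b) Suppose $\pi$ is constant on $B=\operatorname{supp}x$ and $G(x,\pi)=0$. For $a,b\notin B$ put $M_{ab}=(D_xG(x,\pi)(e_b-x))_a$. Then $M_{ab}\ge0$ for $a\ne b$, and*
$$\sum_{a\notin B}\hat\pi_aM_{ab}\ge c\hat\pi_b^2.\tag{7}$$

*Proof.* (a) For any $\pi'$ we have $\pi\cdot G(x,\pi')\le0$, since $G_a\ge0$ off the support of $x$. Take $\pi'=\pi+h\zeta$ with $h>0$. Then (R2) gives $\zeta\cdot G(x,\pi+h\zeta)\ge0$. Letting $h\to0$ gives $\zeta\cdot G(x,\pi)\ge0$ for every $\zeta$.

(b) At $x+h(e_b-x)$ we have $G_a=hM_{ab}+o(h)$, which is nonnegative for $a\ne b$. The right side of (R2) at this point is $ch(1-h)\hat\pi_b^2$. Divide by $h$ and let $h\to0$. ∎

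**Proposition 12.** *Almost every path converges to an NE.*

*Proof.* The function $LU=\sum_i\pi_i\cdot f_i$ is Lipschitz. By (R2) and the identity $\pi\cdot E=\sum_a\hat\pi_a\tau(\hat\pi_a)$, it is nonnegative and vanishes only at restricted equilibria.

By (6), $\int^\infty LU(\mathbf x)\,dt<\infty$. Since $\mathbf x$ is asymptotic to a Lipschitz curve, $LU(\mathbf x(t))\to0$ and the limit set is connected. By Proposition 6 the path converges to a restricted equilibrium $x^*$. Since $z$ converges and $\dot z\to f(x^*)$, we have $f(x^*)=0$.

Suppose that for some player the set $A^+=\{a:\hat\pi_{ia}(x^*)>0\}$ is nonempty. Because $LU(x^*)=0$, her rule has no excess payoff part, so it is a responsive rule $G$. The strategy $x_i'=x_i-\sum_{b\in A^+}x_{ib}(e_b-x_i^*)$ puts no mass on $A^+$. Thus $G_a(x_i',\pi_i(x))\ge0$ for $a\in A^+$, and by (R1),
$$f_{ia}(x)\ge\sum_{b\in A^+}(M_{ab}+o(1))x_{ib}\qquad\text{as }x\to x^*.$$

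For $b\in A^+$, the terms of (7) with $a\notin A^+$ are nonpositive and may be dropped. Hence $Y=\sum_{a\in A^+}\hat\pi_{ia}(x^*)x_{ia}$ satisfies $LY\ge cY$ near $x^*$. Since $Y$ is bounded, Lemma 10 shows that almost no path converges to $x^*$. ∎

## VII. Nonconvergence to Mixed Equilibria

### A. Local Estimates

Fix an NE $x^*$, with $B_i,T,P,H$ as in Section IV. Let $I_i=A_i\setminus B_i$ and $y_i=(x_{ia})_{a\in I_i}$. For $a\in I_i$ put $\gamma_{ia}=-\hat\pi_{ia}(x^*)>0$.

Call a player *fast* if her rule has a responsive part, and *slow* otherwise. For a fast player, write $r_{ia}(x)=r_a(x_i,\pi_i(x))$ for the rates of the responsive part, and put $s_i=0$. For a slow player, let $S_i$ and $\beta_i$ be as in Definition 2, and put
$$s_i(x)=-\frac{\sum_{a\in I_i}x_{ia}\hat\pi_{ia}(x)}{\sum_{a\in B_i}x_{ia}^2},\qquad\Lambda_i(x)=\frac{\beta_i}{|x_i^*|^2}\sum_{a\in I_i}\gamma_{ia}x_{ia}.$$
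Near $x^*$ in $\Delta$ we have $0\le s_i\le C|y_i|$, and
$$\beta_is_i=\Lambda_i+O(|y_i|\,|x-x^*|).\tag{8}$$

Now define
$$\omega_i(x)=P_i\big(\pi_i(x)-s_i(x)x_i\big),\qquad\varepsilon(x)=\sum_{i\text{ fast}}|y_i|+\sum_{i\text{ slow}}|y_i|^2 .$$
The vector $\omega_i$ records the payoff differences within $B_i$. The term $s_ix_i$ corrects for the mass that a slow player is still moving out of $I_i$.

The map $\omega$ is smooth near $x^*$ and vanishes at $x^*$. Since $s_i=0$ when $y_i=0$, its derivative along $T$ at $x^*$ is $H$. Therefore $(\omega,y)$ is a smooth chart near $x^*$ on the affine hull of $\Delta$.

**Lemma 13.** *For $x\in\Delta$ near $x^*$,*
$$|f|\le C(|\omega|+\varepsilon),\qquad|f-Pf|\le C(|y||\omega|+\varepsilon),\qquad\omega\cdot f\ge c|\omega|^2-C\varepsilon^2.\tag{9}$$
*For a fast player,*
$$g_i=-\sum_{a\in I_i}r_{ia}+O(|\omega|+\varepsilon).\tag{10}$$
*For a slow player,*
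$$S_i=\beta_is_i+O(|\omega|+\varepsilon),\qquad g_i=-K_iS_i+O(|\omega|+\varepsilon),\qquad S_i\ge c\Lambda_i .\tag{11}$$

*Proof.* We treat one player at a time and drop her index. Summing over players then gives (9). Near $x^*$, actions in $I$ have negative excess payoff, so $E_a=-Sx_a$ for $a\in I$.

*Fast player.* Let $\bar x=x-\sum_{b\in I}x_b(e_b-x^*)$, which is supported on $B$. Then $F(x,\pi)=F(\bar x,\pi)+O(|y|)$, and $F(\bar x,\pi)\in T$ by (R3).

Every strategy supported on $B$ is a best response to $\pi-\omega$. By Lemma 11(a), both parts of the rule vanish on this face when the payoff vector is $\pi-\omega$. Hence $|F(\bar x,\pi)|\le C|\omega|$. Also, by (R2),
$$\omega\cdot F(\bar x,\pi)=\pi\cdot F(\bar x,\pi)\ge c|\omega|^2.$$
These facts give the player's contribution to (9).

The vanishing on the face also gives $r_a(\bar x,\pi-\omega)=0$ for $a\in B$. The own divergence of the excess payoff part is zero at the same point. Lipschitz continuity now gives (10).

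*Slow player.* Put $v_a=\hat\pi_a-sx_a$ for $a\in B$, and $v_a=0$ for $a\in I$. The definition of $s$ gives $x\cdot v=0$, and $Pv=\omega$. Since the coordinates of $x$ on $B$ are bounded below,
$$|\omega|\le|v|\le C|\omega|,\qquad\sum_a[v_a]_+^2\ge c|v|^2.$$
For $a\in B$ let $\eta_a=[sx_a+v_a]_+-sx_a$. Then $|\eta_a|\le|v_a|$ and $\eta_av_a\ge[v_a]_+^2$, and
$$\tau(\hat\pi_a)=\beta(sx_a+\eta_a)+O(|v|^2+|y|^2).$$

Summing gives $S=\beta s+O(|v|+|y|^2)$. Hence $E_a=O(|v|+|y|^2)$ on $B$, and $E_a=O(|y||v|+|y|^2)$ on $I$. The second bound also holds for $|E-PE|$, because $\sum_aE_a=0$. Using $x\cdot v=0$, we obtain
$$\omega\cdot E=v\cdot PE=\beta\sum_{a\in B}\eta_av_a+O\big(|v|^3+|y||v|^2+|y|^2|v|\big)\ge c|v|^2-C|y|^4.$$
This gives the player's contribution to (9) and the first part of (11).

The second part of (11) follows from $h\tau'(h)=\tau(h)+O(h^2)$ for $h>0$. For the third,
$$S\ge c\sum_{a\in B}x_a\hat\pi_a=-c\sum_{a\in I}x_a\hat\pi_a\ge c\Lambda.\qquad∎$$

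### B. Rates of Approach

Let $\mathcal S$ be the set of slow players with $I_i\ne\emptyset$. Let $\mathcal I$ be the set of pairs $(i,a)$ with $i$ fast and $a\in I_i$. For these pairs put $\rho_{ia}(t)=\int_{t_0}^tr_{ia}(\mathbf x(s))\,ds$.

**Proposition 14.** *On almost every path converging to $x^*$:*

*(a) $\omega(\mathbf x(t))=O(t^{-2})$ and $\mathbf x(t)-x^*=O(t^{-1})$;*

*(b) $\Lambda_i(\mathbf x(t))=t^{-1}+O(t^{-2}\log t)$ for $i\in\mathcal S$;*

*(c) $\rho_{ia}(t)=r_{ia}(x^*)t+O(\log t)$ and $\mathbf x_{ia}(t)=O(e^{-\rho_{ia}(t)})$ for $(i,a)\in\mathcal I$;*

*(d) $1/J(t)=O\big(\prod_{i\in\mathcal S}t^{K_i}\prod_{(i,a)\in\mathcal I}e^{\rho_{ia}(t)}\big)$.*

*Proof.* *Step 1: actions outside the support.* For a fast player, let $Y=\sum_{a\in I_i}\gamma_{ia}x_{ia}$. For $a\in I_i$, the responsive part $G_a$ vanishes at the strategy $\bar x$ of the previous proof. By (R1) it equals $\sum_{b\in I_i}(M_{ab}+o(1))x_{ib}$ at $x_i$. Also $E_a\le0$. Hence (7) gives $LY\le-cY$ near $x^*$, and (6) gives
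$$y_i=O(e^{-\delta t}).\tag{12}$$

For $i\in\mathcal S$ we have $L\Lambda_i=-S_i\Lambda_i$ near $x^*$, and $S_i(x^*)=0$. By Lemma 10, $\Lambda_i(\mathbf x(t))\ge ce^{-t/20}$. Thus $\Lambda_i(z)/\Lambda_i(\mathbf x)\to1$. Applying (6) to $\Lambda_i$, we find that $\theta_i=1/\Lambda_i(z)$ satisfies
$$\dot\theta_i=S_i(\mathbf x)\theta_i+O(e^{-t/3}\theta_i^2)=S_i(\mathbf x)\theta_i+O(e^{-t/5}).\tag{13}$$
By (11), eventually $\dot\theta_i\ge c$, so $y_i=O(1/t)$. Together with (12), this gives $\varepsilon(\mathbf x(t))=O(t^{-2})$.

*Step 2: proof of (a).* By (9) and the continuity of $D\omega$,
$$L\omega=HPf+o(|\omega|)+O(\varepsilon)\qquad\text{as }x\to x^*.$$
Since $H$ is symmetric and $\omega\in T$,
$$L\big(\tfrac12\omega\cdot H^{-1}\omega\big)=\omega\cdot f+o(|\omega|^2)+O(|\omega|\varepsilon)\ge c|\omega|^2-C\varepsilon^2 .$$
Put $w(t)=\omega(z(t))$ and $Q=\frac12w\cdot H^{-1}w$. Then (6) and Step 1 give
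$$\dot Q\ge c|w|^2-Ct^{-4},\qquad|\dot w|\le C(|w|+t^{-2}).\tag{14}$$

In particular $\dot Q\ge c|Q|-Ct^{-4}$. Integrating the resulting bound for $(e^{-ct}Q)'$ over $[t,\infty)$ gives $Q\le Ct^{-4}$. Integrating the bound for $(e^{ct}Q)'$ from a fixed time up to $t$ gives $Q\ge-Ct^{-4}$.

Now (14) yields $\int_{t-1}^t|w|^2=O(t^{-4})$. So $|w|=O(t^{-2})$ at some point of $[t-1,t]$, and hence at $t$ by Gronwall's inequality. This is the first part of (a). The second follows because $(\omega,y)$ is a chart.

*Step 3: proof of (b) and (d).* By (8), (11), and (a), every slow player has $S_i=\Lambda_i+O(t^{-2})$ along the path. For $i\in\mathcal S$, (13) becomes
$$\dot\theta_i=1+O(t^{-2})\theta_i+O(e^{-t/5}).$$
Gronwall's inequality gives $\theta_i=O(t)$, and then $\theta_i=t+O(\log t)$. This proves (b).

By (10) and (11), up to an error integrable in $t$, the function $g_i(\mathbf x(t))$ equals $-K_i/t$ for $i\in\mathcal S$, zero for the other slow players, and $-\sum_{a\in I_i}r_{ia}(\mathbf x(t))$ for fast players. Integration gives (d).

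*Step 4: proof of (c).* The first claim follows from (a), since $r_{ia}$ is Lipschitz. For the second, fix a fast player and drop her index. For $a\in I$, the strategy $x'=x-\frac{x_a}{1-x_a}(e_a-x)$ puts no mass on $a$. By (R1),
$$G_a(x,\pi)=G_a(x',\pi)-r_a(x,\pi)x_a+O(x_a^2).$$

By Definition 5(ii), near $x^*$ the actions in $I$ are ranked as they are at $x^*$. If we move to $B$ the mass that $x'$ puts on actions worse than $a$, then $G_a$ vanishes by (R3). Since $G$ is Lipschitz and $E_a\le0$,
$$f_a\le(-r_a+Cx_a)x_a+C\sum_{b\in I:\,\gamma_b>\gamma_a}x_b.\tag{15}$$
For each $b$ in this sum, (R4) gives $e^{\rho_a-\rho_b}=O(e^{-\delta t})$.

Let $Z(t)=\sum_{a\in I}\mathbf x_a(t)e^{\rho_a(t)}$. For continuous-time play, (12) and (15) give $\dot Z\le Ce^{-\delta t}Z$, so $Z$ is bounded. For sampled play, put $Z_n=Z(\log n)$. The same estimates give
$$\mathbb E[Z_{n+1}\mid\mathcal F_n]=\sum_{a\in I}e^{\rho_a(\log n)}\Big(1+\frac1n\Big)^{r_a}\Big(x_a(n)+\frac{f_a}{n+1}\Big)\le\big(1+O(n^{-1-\delta})\big)Z_n,$$
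where $r_a$ and $f_a$ are evaluated at $x(n)$. By the Robbins–Siegmund theorem, $Z$ is again bounded. ∎

### C. Main Result

**Theorem 15.** *Consider a strongly regular potential game, and let each player use any admissible rule. Then:*

*(i) continuous-time play (1) converges to a pure NE from almost every initial condition;*

*(ii) sampled play (2) converges to a pure NE with probability 1.*

*In particular, these conclusions hold for all potential games outside a closed set of measure zero that does not depend on the rules.*

*Proof.* By Propositions 6 and 12, it suffices to show that the paths converging to a given mixed NE $x^*$ have measure zero. Since $x^*$ is mixed,
$$d:=\dim T=\sum_i(|B_i|-1)\ge1.$$
For a large integer $m$, let $\Omega_m$ be the set of paths on which all the estimates of Proposition 14 hold with implied constant $m$ for all $t\ge m$. Almost every path converging to $x^*$ lies in some $\Omega_m$. Fix $m$, and let $t=\log n$ with $n$ a large integer. Constants below may depend on $m$, but not on the path or on $n$.

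Partition $\Omega_m$ according to the vector $k=(\lfloor\rho_{ia}(t)\rfloor)_{(i,a)\in\mathcal I}$. By (c) there are $O((\log t)^\kappa)$ parts. On the part indexed by $k$, the state $\mathbf x(t)$ lies in the compact set $X_k\subset\Delta$ defined by
$$|x-x^*|\le\frac mt,\qquad|\omega(x)|\le\frac m{t^2},$$
$$\Big|\Lambda_i(x)-\frac1t\Big|\le\frac{m\log t}{t^2}\quad(i\in\mathcal S),\qquad x_{ia}\le me^{-k_{ia}}\quad((i,a)\in\mathcal I).$$

For $i\in\mathcal S$, these conditions confine $y_i$ to a slab of width $O(t^{-2}\log t)$ in a ball of radius $O(1/t)$. Computing in the chart $(\omega,y)$, we get $\operatorname{vol}(X_k)\le CV_k$, where
$$V_k=t^{-2d}\prod_{i\in\mathcal S}\big(t^{-|I_i|-1}\log t\big)\prod_{(i,a)\in\mathcal I}e^{-k_{ia}}.$$

For sampled play we also need the number of possible states in $X_k$. The states at time $n$ lie in a translate of a fixed lattice of rank $\kappa$, scaled by $1/n$. If the part indexed by $k$ is nonempty, then $1/n\le x_{ia}(n)\le me^{-k_{ia}}$. Also $1/n=e^{-t}\le t^{-2}$. Thus every width in the definition of $X_k$ is at least $1/n$, and the $C/n$-neighborhood of $X_k$ still has volume $O(V_k)$. It follows that $X_k$ contains $O(n^\kappa V_k)$ possible states.

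For either process, Proposition 8 now shows that the integral of $J(t)$ over this part is $O(V_k)$. By (d), the measure of the part is at most
$$CV_k\prod_{i\in\mathcal S}t^{K_i}\prod_{(i,a)\in\mathcal I}e^{k_{ia}}=Ct^{-2d}\prod_{i\in\mathcal S}\big(t^{|B_i|-1}\log t\big)\le Ct^{-d}(\log t)^N.$$
Summing over $k$, the measure of $\Omega_m$ is $O(t^{-d}(\log t)^{N+\kappa})$. Letting $n\to\infty$ shows that it is zero. ∎

By Proposition 6, the theorem also applies to any given potential game after almost any perturbation of the players' costs for their own actions. Such perturbations preserve the interaction structure, so the result is generic within classes such as potential games on a fixed network.

## VIII. The Standard Axioms Do Not Suffice

A rule satisfies *Nash stationarity* if $F(x,\pi)=0$ exactly when $x$ is a best response to $\pi$. It satisfies *positive correlation* if $\pi\cdot F(x,\pi)>0$ whenever $F(x,\pi)\ne0$. These conditions imply convergence to the set of NE in potential games [10]. They cannot, however, replace (R2) in Theorem 15.

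**Theorem 16.** *There are two $C^\infty$ rules satisfying Nash stationarity, positive correlation, (R1), (R3), and (R4), and a nonempty open set of $2\times3$ potential games, such that in each of these games (1) converges to a mixed NE from a nonempty open set of initial conditions.*

*Proof.* *The rules.* Let $F^0$ be given by the pairwise comparison formula with $\phi(s)=e^{-1/s}$ for $s>0$. It is smooth and has all the listed properties.

Write player 1's strategy as $(p,1-p)$. Her rule is a convex combination of $\dot p=\pi_{11}-\pi_{12}$ and $F^0$. The weight on the former is a smooth function of $p$ that equals one on $[\frac14,\frac34]$ and vanishes near $0$ and $1$. This rule has the listed properties.

For player 2, put
$$q=x_{21}-x_{22},\qquad y=x_{23},\qquad w=\pi_{21}-\pi_{22},\qquad\gamma=\tfrac12(\pi_{21}+\pi_{22})-\pi_{23}.$$
Let $F^1$ be the field
$$\dot q=w^3-y^2w-4y^3q,\qquad\dot y=-y^4 .$$
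Her rule is $\chi F^1+(1-\chi)F^0$. The smooth weight $\chi\in[0,1]$ equals one when $\gamma\ge5$ and $\min(x_{21},x_{22})\ge\frac14$. It equals zero when $\gamma\le4$ or $\min(x_{21},x_{22})\le\frac18$.

Young's inequality gives $y^2w^2\le\frac14w^4+y^4$ and $4y^3|w|\le\frac14w^4+5y^4$. So wherever $\chi>0$,
$$\pi_2\cdot F^1=\tfrac12w\dot q+\gamma y^4\ge\tfrac14w^4+y^4.$$
In this region $x_2$ is a best response exactly when $w=y=0$, and then $F^1=0$. Hence Nash stationarity and positive correlation hold. Condition (R3) holds because $\dot y=0$ when $y=0$. With three actions, (R4) concerns only the vertices, and $\chi=0$ near them.

*The games.* Take any potential close to
$$\begin{pmatrix}1&0&-5\\0&1&-5\end{pmatrix}.$$
Then $\gamma>5$ everywhere, and
$$w=2\mu(p-p^*),\qquad\pi_{11}-\pi_{12}=\mu\xi,\qquad\xi:=q-q^*+\nu y,$$
for constants $(\mu,p^*,q^*,\nu)$ close to $(1,\frac12,0,0)$. The point $(p,q,y)=(p^*,q^*,0)$ is a mixed NE. We may assume $|q^*|,|\nu|\le\frac1{100}$.

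*The trajectories.* Let $\alpha=2\mu^2$. Where both weights equal one,
$$\dot w=\alpha\xi,\qquad\dot\xi=w^3-y^2w-4y^3\xi-4q^*y^3+3\nu y^4.$$
For $y>0$ put $W=w/y$ and $Z=\alpha\xi/y^2+y^2W$. Substitution gives
$$\dot W=yZ,\qquad\dot Z=\alpha y\,(W^3-W-4q^*+3\nu y)-y^3Z.$$
This is a damped oscillator. Its energy
$$\mathcal E=\frac{Z^2}{2\alpha}+\frac{W^2}{2}-\frac{W^4}{4}+(4q^*-3\nu y)W$$
satisfies $\dot{\mathcal E}=-y^3Z^2/\alpha-3\nu W\dot y$.

Start in the nonempty open set where $0<y<y_0$, $|W|<1$, and $\mathcal E<0.1$. As long as $|W|\le1$ and both weights equal one, we have $\mathcal E\le0.1+3|\nu|y_0\le0.13$, because $y$ decreases. Then $Z$ is bounded, so
$$|w|\le y,\qquad|\xi|\le Cy^2.\tag{16}$$

For small $y_0$, (16) keeps the state strictly inside the region where both weights equal one. Moreover, $|W|=1$ would force $\mathcal E\ge0.25-0.07=0.18$. Thus (16) holds for all time. Since $y\to0$, the trajectory converges to $(p^*,q^*,0)$. ∎

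## IX. Conclusions

In almost all potential games, every combination of admissible rules leads to a pure NE, both in continuous time and under sampled play. This confirms the hypothesis of [2] for a class containing the standard imitative, pairwise comparison, and excess payoff rules. The corresponding statement for all smooth rules with Nash stationarity and positive correlation is false. We do not know whether (R4), which is used only in Step 4 of Proposition 14, can be dropped.
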